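# Sharp identifiability and minimax rates in the double logistic model for biased positive-unlabeled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In positive and unlabelled learning the probability of observing a label is the product of the posterior probability and the propensity score. When both are logistic, their parameters are known to be identifiable up to an interchange, provided that some features are continuous and the product is known exactly. We study what happens without these provisions. For features on a finite grid, five active degrees of freedom identify the model outside an explicit family of exceptions, whereas four may not. Next, we determine up to constants the worst-case effect of an error in the product on the parameters. This yields matching upper and lower bounds for estimation. In fixed dimension the minimax rate for the slopes is $n^{-1/10}$, and for $p$ Gaussian features it is $(p/n)^{1/4}+n^{-1/10}$. We also find the minimax rate for the whole parameter as a function of the size of the slopes.

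## 1 Introduction

In positive-unlabelled (PU) data some of the positive examples ($Y=1$) carry a label ($S=1$), and all other examples, positive or negative, are unlabelled ($S=0$). A disease registry is a typical case, since a person who is absent from it may be healthy or merely undiagnosed.

Elkan and Noto [9] showed how to learn from such data when all positive examples have the same chance of being labelled (the SCAR assumption). In practice this chance, called the propensity score, often depends on the features and has to be modelled together with the posterior probability [1, 10].

Furmańczyk, Mielniczuk, Rejchel and Teisseyre [11] take both functions to be logistic. Their main result, Theorem 1 in [11], says that the values of $P(S=1\mid x)$ on all of $\mathbb R^p$ determine the two parameter vectors up to an interchange; see also [16]. Tomo, Eguchi and Yoneoka [17] point out that a non-zero slope is necessary. They extend the result to open sets and to mixtures of continuous and discrete features. These theorems do not cover purely discrete features. Nor do they say what can be recovered when $P(S=1\mid x)$ is known only approximately.

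This paper strengthens the identifiability theorem in three ways. First, we prove it for finite grids under a sharp condition on their size, and list all exceptions (Theorem 1). Second, we turn it into an inequality which is optimal jointly in the approximation error, the size of the slopes and the separation of the two functions (Theorem 2). Third, we obtain minimax rates without logarithmic gaps, for general features in fixed dimension (Theorem 3) and for Gaussian features in every dimension $p\le n$ (Theorem 4).

Section 2 fixes the notation and Section 3 states the results. The estimators are defined in Section 4, and the closest earlier work is discussed in Section 5. Section 6 gives examples and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Background

We observe an iid sample $(X_i,S_i)$, $i=1,\dots,n$, with $X_i\in\mathbb R^p$. Let $y(x)=P(Y=1\mid x)$ and $e(x)=P(S=1\mid Y=1,x)$. Negative examples are never labelled, so $P(S=1\mid x)=y(x)e(x)$. In the double logistic model this probability is
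$$
s_\theta(x)=\sigma(\beta_0+\beta^Tx)\,\sigma(\gamma_0+\gamma^Tx),\qquad \sigma(t)=1/(1+e^{-t}),
$$
where $\theta=(\beta_0,\beta,\gamma_0,\gamma)$. The true value is $\theta^*$.

We identify $\theta$ with the pair of affine functions $u=-\beta_0-\beta^Tx$ and $v=-\gamma_0-\gamma^Tx$, and put $w=(u+v)/2$, $h=(u-v)/2$. The odds of being unlabelled are
$$
F_\theta=1/s_\theta-1=e^u+e^v+e^{u+v}=2e^w\cosh h+e^{2w}.\tag{1}
$$

Let $|\cdot|$ be the Euclidean norm and $x(j)$ the $j$-th coordinate of $x$. The size of the slopes and the separation of the two factors are
$$
r(\theta)=\max(|\beta|,|\gamma|),\qquad \Delta(\theta)=|\beta_0-\gamma_0|+|\beta-\gamma|/r(\theta).
$$
Fix $B\ge3$ and define
$$
\Theta=\{\theta:|\beta_0|,|\gamma_0|,|\beta|,|\gamma|\le B\},\qquad
\Theta(r,\Delta)=\{\theta\in\Theta:r(\theta)\ge r,\ \Delta(\theta)\ge\Delta\}.
$$

Errors in the parameter are measured by
$$
d_\rho(\theta,\theta')=\min\big\{|\beta_0-\beta_0'|+|\gamma_0-\gamma_0'|+(|\beta-\beta'|+|\gamma-\gamma'|)/\rho\big\},
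$$
where the minimum is over the two orderings of the factors of $\theta'$. We write $d=d_1$, and $d_{\rm sl}$ for $d$ with the intercept terms omitted. Note that $d\le Bd_\rho$ for $\rho\le B$, and that $d_{\rm sl}\le\rho d_\rho$. For standard Gaussian features, $d$ is of the same order on $\Theta$ as the sum of the $L^1$ errors of $y$ and $e$, up to their interchange.

Let $\mathcal H$ be the class of intersections of at most five closed halfspaces. Errors in the observable function are measured by
$$
\mathcal E(\theta,\theta')=\sup_{H\in\mathcal H}\big|E[(s_\theta-s_{\theta'})(X)I\{X\in H\}]\big|,\qquad
\Lambda(\theta,\theta')=\|\log F_\theta-\log F_{\theta'}\|_{L^2(P_X)}.
$$
We have $\mathcal E\le E|s_\theta-s_{\theta'}|\le\Lambda/4$. Upper bounds will use the smaller quantity $\mathcal E$, and lower bounds the larger quantity $\Lambda$.

Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $B$, as do the constants in $\asymp$.

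## 3 Identification and estimation of the posterior probability and the propensity score

Suppose first that $s_{\theta^*}$ is known only on a grid $A=A_1\times\dots\times A_p$, where $2\le|A_j|<\infty$. Call feature $j$ *active* if $(\beta_j^*,\gamma_j^*)\ne(0,0)$, and let
$$
D=\sum_{j\text{ active}}(|A_j|-1).
$$
A *sign variable* is either the constant 1 or a two-valued feature recoded affinely to $\pm1$. We call $\theta^*$ *exceptional* if $u^*-v^*=a\zeta+b\zeta'$ for two distinct sign variables $\zeta,\zeta'$ and numbers with $|a|\ne|b|$. The first theorem needs no bound on the parameters.

**Theorem 1.** *(a) Let $D\ge5$. If $s_\theta=s_{\theta^*}$ on $A$, then $\{u(x),v(x)\}=\{u^*(x),v^*(x)\}$ for every $x\in A$. Moreover, the values of $s_{\theta^*}$ on $A$ determine $\theta^*$ up to an interchange if and only if $\theta^*$ is not exceptional.*

*(b) For any sizes $|A_j|$ and any set of active features with $D=4$, there are a grid and a non-exceptional $\theta^*$ for which both conclusions fail.*

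Thus one active feature with six values suffices, and so do five active binary features. There are no exceptions if no feature is binary, or if $\beta^*$ and $\gamma^*$ differ in at least three coordinates.

For the quantitative result let $q=\min(p,4)$. We use the following assumption.

**(A)** There is a weakly compact family $\mathcal Z$ of laws on $\mathbb R^q$ which contains the law of $W^TX$ for every $p\times q$ matrix $W$ with orthonormal columns. The support of each law in $\mathcal Z$ contains an invertible affine image of a product of $q$ six-point sets.

Assumption (A) holds whenever the support of $X$ contains a grid with all $|A_j|\ge6$. Indeed, the laws of $W^TX$ form a compact family, and it suffices to vary $q$ features which correspond to linearly independent rows of $W$. For isotropic log-concave $X$ one can take for $\mathcal Z$ all isotropic log-concave laws on $\mathbb R^q$. The constants in the next theorem are then free of $p$.

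Define
$$
\omega(\epsilon,r,\Delta)=\frac{\epsilon}{r^5}+\min\Big\{\frac{\sqrt\epsilon}{r^2},\frac{\epsilon}{r^4\Delta}\Big\},
$$
where the last fraction is infinite if $\Delta=0$.

**Theorem 2.** *(a) Assume (A). Let $\theta,\theta^*\in\Theta$, $\epsilon=\mathcal E(\theta,\theta^*)$ and $r=r(\theta^*)$. Then*
$$
d_{\rm sl}(\theta,\theta^*)\le C\epsilon^{1/5}\qquad\text{and, if } r>0,\qquad d_r(\theta,\theta^*)\le C\,\omega(\epsilon,r,\Delta(\theta^*)),
$$
*where $C$ depends only on $B$ and $\mathcal Z$.*

*(b) Assume $E\,X(1)^{10}\le M$. For all $\epsilon,r\in(0,1]$ and $\Delta\in[0,1]$ there are $\theta,\theta'\in\Theta(r,\Delta)$ with*
$$
\Lambda(\theta,\theta')\le\epsilon,\qquad d(\theta,\theta')\ge c\min\{1,\omega(\epsilon,r,\Delta)\}.
$$
*There is also a pair in $\Theta$ with $\Lambda\le\epsilon$ and $d_{\rm sl}\ge c\epsilon^{1/5}$. Here $c$ depends only on $M$.*

The case $\epsilon=0$ of (a) is the identifiability theorem. If $Q$ is the expected log-likelihood, Pinsker's inequality gives $2\mathcal E(\theta,\theta^*)^2\le Q(\theta^*)-Q(\theta)$. Hence (a) also converts any excess risk bound for an estimator in $\Theta$ into a bound on its parameter error.

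For a class $\mathcal T$ and a loss $\ell$, define the minimax error
$$
\mathcal R_n(\mathcal T,\ell)=\inf\Big\{t:\ \sup_{\theta\in\mathcal T}P_\theta\big(\ell(\hat\theta,\theta)>t\big)\le\tfrac14\ \text{ for some estimator }\hat\theta\Big\}.
$$

**Theorem 3.** *Assume (A).*

*(a) For every $\theta^*\in\Theta$ the estimator of Section 4.1 satisfies*
$$
E\,d_{\rm sl}(\hat\theta,\theta^*)\le C(p/n)^{1/10},\qquad
E\,d(\hat\theta,\theta^*)\le C\,\omega\big(\sqrt{p/n},r(\theta^*),\Delta(\theta^*)\big).
$$
*The second bound requires $r(\theta^*)>0$, and $C$ depends only on $B$ and $\mathcal Z$.*

*(b) If $E\,X(1)^{10}<\infty$, then for all $n$, $r\in(0,1]$ and $\Delta\in[0,1]$,*
$$
\mathcal R_n(\Theta,d_{\rm sl})\asymp n^{-1/10},\qquad
\mathcal R_n(\Theta(r,\Delta),d)\asymp\min\{1,\omega(n^{-1/2},r,\Delta)\},
$$
*with constants depending only on $B$ and the law of $X$.*

For Gaussian features we also determine the dependence on the dimension. It is milder than Theorem 3(a) suggests.

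**Theorem 4.** *Let $X\sim\mathcal N(0,I_p)$, $p\le n$ and $\kappa=(p/n)^{1/4}$. Then*
$$
\mathcal R_n(\Theta,d_{\rm sl})\asymp\kappa+n^{-1/10}.
$$
*There are constants $c_1,C_1>0$ such that for $r\in(0,1]$,*
$$
\mathcal R_n(\Theta(r,0),d)\asymp
\begin{cases}
1,& r\le c_1\kappa,\\
\min\{1,\ \kappa+n^{-1/4}r^{-2}+n^{-1/2}r^{-5}\},& r\ge C_1\kappa.
\end{cases}
$$
*All constants depend only on $B$.*

## 4 Algorithms

Neither method needs to know $r$ or $\Delta$.

### 4.1 MINIMUM DISTANCE method

We take for $\hat\theta$ a minimiser over $\Theta$ of the continuous function
$$
M_n(\theta)=\sup_{H\in\mathcal H}\Big|\frac1n\sum_{i=1}^n(S_i-s_\theta(X_i))I\{X_i\in H\}\Big|.
$$
The law of $X$ is not used.

### 4.2 SPECTRAL method

This method is designed for Gaussian features and $p\ge3$. Put $\tau=C_0\kappa$, where $C_0$ is a large constant.

Let $\mathcal V$ consist of those $\vartheta\in\Theta$ in dimension 4 for which the last two coordinates of each slope form a vector of norm at most $\tau$. Deleting these coordinates gives a parameter $\vartheta^\circ$ in dimension 2. For $z\in\mathbb R^2$ let $m_\vartheta(z)=E\,s_\vartheta(z,\xi)$, where $\xi\sim\mathcal N(0,I_2)$. Let $\mathcal G$ consist of the indicators of the planar sets in $\mathcal H$ and the bivariate Hermite polynomials $He_\alpha$, $|\alpha|\le5$.

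1. Using the first half of the sample, compute $\hat\Gamma=I-\widehat{\rm Cov}(X\mid S=1)$. Let the $p\times2$ matrix $W$ contain orthonormal eigenvectors for its two largest eigenvalues.
2. On the second half, of size $n_2$, put $Z_i=W^TX_i$. Choose $\hat\vartheta\in\mathcal V$ to minimise
$$
\sup_{g\in\mathcal G}\Big|\frac1{n_2}\sum_iS_ig(Z_i)-E[m_\vartheta(Z)g(Z)]\Big|,\qquad Z\sim\mathcal N(0,I_2).
$$
3. Return $\hat\vartheta^\circ$ with its slopes multiplied by $W$.

The non-convex search in step 2 has ten variables, whatever the value of $p$.

## 5 The related results

The strongest identifiability results known to us for this model are those of [17], where it appears as zero-inflated logistic regression. Proposition 5.1 there requires the support to contain an open set. Theorem 5.2 there allows discrete features and supports which are not grids, but needs a continuous feature whose two coefficients differ. Its authors note that it does not cover their design with four binary features. Earlier, [6] required a continuous feature which enters only one factor. On binary features $1/s_\theta$ is an unnormalised restricted Boltzmann machine with two hidden units and no visible biases. The dimension of restricted Boltzmann machines is known [14], but this concerns generic parameters, whereas Theorem 1(a) decides every parameter with $D\ge5$. Our main tool for it is the splitting theorem of Lovitz and Petrov [13].

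As for estimation, [11] proves that a consistent sequence of local maximisers of the likelihood exists, and [15] bounds the excess risk. Neither result gives a rate for the parameters.

Since (1) is the Laplace transform of a measure with three atoms, we borrow from the theory of finite mixtures. Local expansions near colliding components go back to Chen [4] and Heinrich and Kahn [12]. Comparison of moments is the approach of Wu and Yang [21]. Doss, Wu, Yang and Zhou [8] combine it with a spectral projection, and their rate for three Gaussian components has the same form as our rate for the slopes. These results do not apply directly here. In (1) the third exponent is the sum of the other two and the third weight is their product, and the lower bounds must respect both constraints. We also recover the individual weights as the atoms shrink towards zero.

The use of principal components of the positive examples, together with the Brascamp–Lieb inequality, follows Vempala [19]. The criterion $M_n$ is in the tradition of [7, 22].

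## 6 Numerical examples

The examples below are exact calculations.

**Five points are not enough.** Let $G(t)=(1+\frac97\,3^t)(1+8\cdot2^{-t})$. Then
$$
G(1)=\tfrac{34}7\cdot5=\tfrac{10}7\cdot17=G(-1),\qquad G(2)=\tfrac{88}7\cdot3=\tfrac87\cdot33=G(-2).
$$
Given $D=4$, take $A_j=\{0,\dots,|A_j|-1\}$ and $t=\sum_{j\text{ active}}x(j)-2$. On $A$ we have $t\in\{-2,\dots,2\}$. The double logistic functions $1/G(t)$ and $1/G(-t)$ therefore agree on $A$, but their unordered pairs of factors differ when $t=1$. The parameter is not exceptional, because $u^*-v^*$ depends either on four binary features or on a non-binary one. This proves Theorem 1(b).

**Weak features.** In Theorem 3(b) take $\Delta=0$ and $r=n^{-a}$. The minimax error is of order $n^{2a-1/4}$ for $0\le a\le1/12$, and $n^{5a-1/2}$ for $1/12\le a<1/10$. For $a\ge1/10$ no estimator is uniformly consistent, although every parameter in the class is identifiable.

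**Many features.** In Theorem 4 let $n^{3/5}\ll p\ll n$. The minimax error is bounded away from zero at $r=c_1\kappa$ and tends to zero at $r=C_1\kappa$. A constant factor in the slopes thus separates impossibility from consistency.

## 7 Conclusions

We have found how large a grid must be to guarantee identification of the double logistic model, how stable the identification is, and how fast the parameters can be estimated. Several questions remain. Theorem 4 locates its transition only up to a constant factor, and the optimal dependence on $p$ for non-Gaussian features is not settled here. Assumption (A) excludes binary features, so a quantitative version of Theorem 1 for them would be of interest. We have also not tracked the dependence of the constants on $B$.

## Appendix: Proofs

We use two standard facts.

- **(F1)** Exponentials with distinct exponents are linearly independent over the polynomials.
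- **(F2)** A non-zero solution of a homogeneous linear differential equation of order $k$, with constant coefficients and real characteristic roots, has at most $k-1$ real zeros (Rolle's theorem). In particular, a matrix $(e^{t_ia_j})$ with distinct real $t_i$ and distinct real $a_j$ has full rank.

The first lemma is the known result [11, 16, 17]. We prove it for completeness.

**Lemma 1.** *If $r(\theta^*)>0$ and $F_\theta=F_{\theta^*}$ on $\mathbb R^p$, then $\theta=\theta^*$ up to an interchange.*

*Proof.* By (F1), the function $F$ determines its distinct exponents and their coefficients. If there are three exponents, the slope of $u+v$ is half of their sum, and the other two terms are $e^u$ and $e^v$.

If there are two, they are $\{0,t\}$ or $\{t,2t\}$ with $t\ne0$. Write $\{a,b\}=\{e^{u(0)},e^{v(0)}\}$. The coefficients are $(b,a(1+b))$ in the first case and $(a+b,ab)$ in the second. In both cases they determine $\{u,v\}$. A single exponent occurs only when $r=0$. ∎

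### A.1 Proof of Theorem 1(a)

A finite family of non-zero vectors is *connected* if it cannot be split into two non-empty parts whose spans intersect trivially. Every family decomposes into connected components whose spans form a direct sum. We use the following result.

> **Splitting theorem** ([13], Corollary 10). Let $k\ge2$ product tensors $z_{i1}\otimes\dots\otimes z_{ip}$ form a connected family, and let $d_j=\dim{\rm span}\{z_{ij}:i\le k\}$. Then $\sum_j(d_j-1)\le k-2$.

It is stated there for $p\ge2$. For $p=1$, append a one-dimensional factor.

Write $F_\theta-F_{\theta^*}=\sum_{t\in T}c_te^{t^Tx}$, where $|T|\le6$ and all $c_t\ne0$. The restriction of $e^{t^Tx}$ to $A$ is a product tensor with factors $(e^{t(j)a})_{a\in A_j}$. Let $T_1,T_2,\dots$ be the connected components of this family. Each partial sum $f_i=\sum_{t\in T_i}c_te^{t^Tx}$ vanishes on $A$, so $|T_i|\ge2$.

Let $I_i$ be the set of $j$ for which $t(j)$ is not constant on $T_i$. If $j\in I_i$, then $t(j)$ takes more than $|A_j|$ values on $T_i$. Otherwise the distinct $j$-th factors would be independent by (F2), and grouping by $t(j)$ would split $T_i$. Hence $d_j=|A_j|$ for $j\in I_i$, and
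$$
\sum_i\sum_{j\in I_i}(|A_j|-1)\le\sum_i(|T_i|-2)\le4.
$$

As $D\ge5$, some active $j$ belongs to no $I_i$. Each $f_i$ is then an exponential in $x(j)$ times a function of the other coordinates. Consequently $F_\theta=F_{\theta^*}$ on the whole line through any $x\in A$ parallel to the $j$-th axis. Lemma 1, applied on these lines, gives the first assertion.

It follows that $w=w^*$, and that $\ell\ell'=0$ on $A$ for $\ell=h^*+h$ and $\ell'=h^*-h$. Suppose that $\theta$ is neither $\theta^*$ nor its interchange. Then $\ell$ and $\ell'$ are non-zero.

If $\ell$ depended on a feature with $|A_j|\ge3$, then $\ell'$ would have two zeros on every grid line in direction $j$, and so would vanish. The same holds with the roles exchanged. Thus $\ell=\sum a_i\zeta_i$ and $\ell'=\sum b_i\zeta_i$, where the $\zeta_i$ are the sign variables. The functions $1$ and $\zeta_i\zeta_j$, $i<j$, are linearly independent on $A$, so
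$$
\sum_ia_ib_i=0,\qquad a_ib_j+a_jb_i=0\quad(i\ne j).
$$
By the second set of equations, $a$ and $b$ have the same support, and the ratios $b_i/a_i$ on it are pairwise opposite. The support therefore has at most two elements. By the first equation it has exactly two, say $i$ and $j$, and $|a_i|=|a_j|$. With $\lambda=b_i/a_i\ne0$ we obtain
$$
u^*-v^*=\ell+\ell'=(1+\lambda)a_i\zeta_i+(1-\lambda)a_j\zeta_j,
$$
so $\theta^*$ is exceptional.

Conversely, let $2h^*=a\zeta+b\zeta'$ with $|a|\ne|b|$. Take $w=w^*$ and $2h=b\zeta+a\zeta'$. Then $h\ne\pm h^*$, but $h=\zeta\zeta'h^*$ on $A$. By (1), $s_\theta=s_{\theta^*}$ on $A$. ∎

### A.2 Proof of Theorem 2(a)

Choose $W$ as in (A) with range containing the four slopes, and pass to the coordinates $z=W^Tx$. This preserves all distances between the parameters and does not increase $\mathcal E$. We may thus work in $\mathbb R^q$ with a law from $\mathcal Z$.

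Let $J_k(f)=\max_{|\alpha|\le k}|\partial^\alpha f(0)|$. Since
$$
s_\theta-s_{\theta'}=-s_\theta s_{\theta'}(F_\theta-F_{\theta'}),\tag{2}
$$
Leibniz's rule gives $J_k(s_\theta-s_{\theta'})\asymp J_k(F_\theta-F_{\theta'})$ for $\theta,\theta'\in\Theta$ and $k\le5$.

Write $g=F_\theta-F_{\theta'}=\sum_{i=1}^6c_ie^{t_i^Tz}$, where $|t_i|\le2B$. For a unit vector $a$, the directional derivatives $\partial_a^kg(0)=\sum_ic_i(t_i^Ta)^k$ satisfy a recurrence with characteristic polynomial $\prod_i(\lambda-t_i^Ta)$. It has order six and bounded coefficients, so $|\partial_a^kg(0)|\le C^{k+1}J_5(g)$ for all $k$. By polarisation, mixed derivatives obey the same bound with a larger $C$. Summing the Taylor series gives
$$
|\partial^\alpha g(z)|\le C_\alpha J_5(g)e^{C|z|}\quad\text{for every }\alpha.\tag{3}
$$

**Lemma 2.** *For all $\theta,\theta'\in\Theta$ and all laws in $\mathcal Z$ we have $J_5(s_\theta-s_{\theta'})\le C\mathcal E(\theta,\theta')$, where $C=C(B,\mathcal Z)$.*

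*Proof.* Otherwise there are laws $P_m\in\mathcal Z$ and pairs of parameters with $\mathcal E_m/J_5(g_m)\to0$. By compactness, (3) and the Arzelà–Ascoli theorem, we may pass to a subsequence along which $P_m\to P\in\mathcal Z$, the exponents converge, and $g_m/J_5(g_m)\to g$ locally uniformly with all derivatives. In particular $J_5(g)=1$.

On every line, $g$ solves an equation of order six as in (F2). If $g$ vanished on the grid in the support of $P$, then applying (F2) in each grid direction in turn would give $g\equiv0$. Hence $g(z_0)\ne0$ at some support point $z_0$.

Take a small simplex $H\in\mathcal H$ with $z_0$ in its interior. For large $m$, the function $g_m/J_5(g_m)$ has constant sign on $H$ and is bounded away from zero there. The factor $s_\theta s_{\theta'}$ in (2) is bounded below on $H$, and $\liminf P_m(H)>0$. Thus $\liminf\mathcal E_m/J_5(g_m)>0$, a contradiction. ∎

For an affine function $\ell$ put $\|\ell\|=|\ell(0)|+|\nabla\ell|$. For $\theta,\theta'\in\Theta$ let
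$$
N=\|w-w'\|+\|h-h'\|\,\|h+h'\|.
$$
From (1),
$$
F_\theta-F_{\theta'}=4e^{w'}\sinh\frac{h+h'}2\sinh\frac{h-h'}2+(e^w-e^{w'})(2\cosh h+e^w+e^{w'}).\tag{4}
$$
Differentiating (4) and (2) shows that for $|\alpha|\le6$,
$$
|\partial^\alpha(F_\theta-F_{\theta'})(z)|+|\partial^\alpha(s_\theta-s_{\theta'})(z)|\le CNe^{C|z|}.\tag{5}
$$

**Lemma 3.** *Let $\theta,\theta'\in\Theta$ satisfy $\max(r(\theta),r(\theta'))=1$. Put $f=s_\theta-s_{\theta'}$ and $d=d(\theta,\theta')$. For suitable constants $C,C'$, at least one of the following holds:*
$$
{\rm(i)}\quad d\le CN\le C'J_5(f);\qquad\qquad{\rm(ii)}\quad d\,(d+\|u-v\|)\le CN\le C'J_4(f).
$$

*Proof.* Let $\eta_-\le\eta_+$ be the two numbers $\|h\pm h'\|$, and let $\eta=\|w-w'\|+\eta_+$. All of them are bounded. We have $d\le2\|w-w'\|+2\eta_-$ and $\|u-v\|\le2\eta_+$. Therefore
$$
d\eta\le CN,\qquad d(d+\|u-v\|)\le CN.
$$
So it suffices to prove two claims: $N\le CJ_5(f)$ always, and $N\le CJ_4(f)$ when $\eta$ is below some constant.

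If the first claim fails, there is a convergent sequence of pairs with $J_5/N\to0$. By (3) the two limits have the same $F$, and one of them has $r=1$. By Lemma 1 they coincide after an interchange, which does not affect $N$. If the second claim fails, there is a convergent sequence with $J_4/N\to0$ and $\eta\to0$. In either case both members of the pair tend to a common limit $(u,v)$ with $r=1$, and in the second case $u=v$. Below we pass to subsequences freely.

*Case $u\ne v$.* Here $J_5/N\to0$, and $N_m$ is of the order of $\|u_m-u_m'\|+\|v_m-v_m'\|$. So $(u_m-u_m',v_m-v_m')/N_m$ tends to a non-zero pair $(\dot u,\dot v)$ of affine functions. By (3), $(F_{\theta_m}-F_{\theta_m'})/N_m\to0$ pointwise. Dividing this limit by $e^{u+v}$ gives
$$
\dot u\,(1+e^{-v})+\dot v\,(1+e^{-u})\equiv0.
$$
By symmetry assume $\nabla u\ne0$. If $\nabla v\ne\nabla u$, then (F1) gives $\dot v=0$, and hence $\dot u=0$. If $\nabla v=\nabla u$, it gives $\dot u+\dot v=0$ and $\dot u(e^{-v}-e^{-u})=0$, so again both vanish. This is a contradiction.

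*Case $u=v=w$.* Here $J_4/N\to0$ and $|\nabla w|=1$. Let
$$
L=\lim(w_m-w_m')/N_m,\qquad\psi=\lim(h_m+h_m')(h_m-h_m')/N_m.
$$
The quadratic $\psi$ is $1-\|L\|$ times a product of two affine functions of norm one, so $(L,\psi)\ne(0,0)$. By (4), $(F_{\theta_m}-F_{\theta_m'})/N_m$ converges with all derivatives to
$$
g=e^w(\psi+2L)+2e^{2w}L,
$$
and $J_4(g)=0$. Consider a line through 0 on which $w$ has slope $\lambda\ne0$. On it $g$ solves the fifth-order equation $(\partial-\lambda)^3(\partial-2\lambda)^2g=0$ with zero initial data, so $g$ vanishes there. The union of these lines is dense, hence $g\equiv0$. By (F1), $L=\psi=0$, a contradiction. ∎

To prove the theorem, let $\rho=\max(r(\theta^*),r(\theta))$. We may assume $\rho>0$. Let a bar denote division of the slopes by $\rho$, so that $d(\bar\theta^*,\bar\theta)=d_\rho(\theta^*,\theta)$. As $\rho\le B$, Lemma 2 gives $J_k(s_{\bar\theta^*}-s_{\bar\theta})\le C\epsilon/\rho^k$ for $k=4,5$. By Lemma 3,
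$$
d_\rho(\theta^*,\theta)\le C\,\omega(\epsilon,\rho,\|\bar u^*-\bar v^*\|).\tag{6}
$$
For $r>0$ we have $\|\bar u^*-\bar v^*\|\ge r\Delta(\theta^*)/\rho$ and $d_r\le(\rho/r)d_\rho$. Since $\rho\ge r$, the bound on $d_r$ follows.

Finally, (6) gives
$$
d_{\rm sl}\le\min(4\rho,\rho d_\rho)\le C\min\{\rho,\ \epsilon\rho^{-4}+\sqrt\epsilon\,\rho^{-1}\}\le C\epsilon^{1/5}.\tag{7}
$$
For the last step, treat $\rho\le\epsilon^{1/5}$ and $\rho>\epsilon^{1/5}$ separately and use $\epsilon\le1$. ∎

### A.3 Proof of Theorem 2(b)

The function $\log(2e^w\cosh h+e^{2w})$ is even in $h$. Its partial derivatives in $w$ and $h$ are bounded in absolute value by $2$ and $|h|$. Hence, pointwise,
$$
|\log F_\theta-\log F_{\theta'}|\le2|w-w'|+\tfrac12|h^2-h'^2|.\tag{8}
$$
Suppose that $x$ is scalar and $F_\theta-F_{\theta'}=O(x^k)$ at zero, where $k\in\{4,5\}$. Use Taylor's formula and (5) for $|x|\le1$, and (8) for $|x|>1$. This gives
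$$
|\log F_\theta(x)-\log F_{\theta'}(x)|\le CN|x|^k\qquad(x\in\mathbb R).\tag{9}
$$
We construct two such families. Both lie in $\Theta$ with $B=3$.

*First family ($k=5$).* Let $(\lambda_1,\lambda_2,\lambda_3)=(2,-1,1)$. For $(\mu_1,\mu_2)$ near $(2,-1)$ put $\mu_3=\mu_1+\mu_2$ and
$$
U=(\mu_3-\lambda_1)(\mu_3-\lambda_2),\qquad V=(\lambda_3-\mu_1)(\lambda_3-\mu_2).
$$
The function $(\lambda_1-\lambda_2)U-(\mu_1-\mu_2)V$ vanishes at $(2,-1)$ and has gradient $(11,-2)$ there. It therefore vanishes on an analytic curve
$$
(\mu_1,\mu_2,\mu_3)=(2,-1,1)+(2,11,13)t+O(t^2).
$$

Take a small $t>0$. Let $\Pi(z)=\prod_{i=1}^3(z-\lambda_i)(z-\mu_i)$ and $R=\prod_{i,j\le2}(\lambda_i-\mu_j)$. Cancelling common factors gives
$$
K_\lambda:=\frac{\Pi'(\lambda_1)\Pi'(\lambda_2)}{\Pi'(\lambda_3)}=\frac{(\lambda_1-\lambda_2)^2RU}{V(\mu_3-\lambda_3)},\qquad
K_\mu:=\frac{\Pi'(\mu_1)\Pi'(\mu_2)}{\Pi'(\mu_3)}=\frac{(\mu_1-\mu_2)^2RV}{U(\lambda_3-\mu_3)}.
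$$
Thus $K_\mu=-K_\lambda$ on the curve. Put $a_i=K_\lambda/\Pi'(\lambda_i)$ and $b_i=K_\mu/\Pi'(\mu_i)$. Then $a_3=a_1a_2$ and $b_3=b_1b_2$.

Both $(\Pi'(\lambda_i))_i$ and $(-\Pi'(\mu_i))_i$ equal $-(18,396,52)t+O(t^2)$. So both $(a_1,a_2)$ and $(b_1,b_2)$ equal $(99/13,\,9/26)+O(t)$, and all weights are positive. Hence $F_\theta=\sum a_ie^{\lambda_ix}$ and $F_{\theta'}=\sum b_ie^{\mu_ix}$ have the form (1), with $N\le Ct$. Moreover,
$$
F_\theta-F_{\theta'}=K_\lambda\sum_{\nu:\,\Pi(\nu)=0}\frac{e^{\nu x}}{\Pi'(\nu)}=O(x^5),
$$
because a divided difference on six nodes annihilates polynomials of degree at most four.

The coefficient of $x$ gives $\sum(a_i-b_i)\lambda_i=\sum b_i(\mu_i-\lambda_i)\ge ct$. So the intercepts of $\theta$ and $\theta'$ differ by at least $ct$, as do their slopes. After an interchange both differences are of constant order.

Now substitute $x=rX(1)$. The two slopes have opposite signs, so $\theta,\theta'\in\Theta(r,1)$. By (9),
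$$
\Lambda\le Ctr^5,\qquad d\ge ct,\qquad d_{\rm sl}\ge ctr.
$$
The choice $t=c\min(1,\epsilon/r^5)$ gives the first term of $\omega$. With $r=\epsilon^{1/5}$ it gives the assertion on $d_{\rm sl}$.

*Second family ($k=4$).* For affine functions $\ell_1,\ell_2,L$ put
$$
w=x-\log11,\qquad w'=w+\delta tL,\qquad h=\delta\ell_1+t\ell_2,\qquad h'=\delta\ell_1-t\ell_2.
$$
By (4), $(F_\theta-F_{\theta'})/(2\delta te^w)$ extends analytically in all the variables. At $\delta=t=0$ it equals
$$
2\ell_1\ell_2-(1+e^x/11)L.
$$
For $\ell_1=6-x$, $\ell_2=12-x$ and $L=44(3-x)$, both terms equal $144-36x+2x^2+O(x^4)$.

At this point the Taylor coefficients of orders $0,\dots,3$ have a surjective derivative with respect to $(\ell_1,\ell_2,L)$. Indeed, varying the coprime factors $\ell_1,\ell_2$ produces every quadratic, and adding a constant to $L$ changes the cubic coefficient. By the implicit function theorem there is $t_0>0$ such that, for $0<\delta,t\le t_0$, we can choose $\ell_1,\ell_2,L$ close to these values with $F_\theta-F_{\theta'}=O(x^4)$.

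We have $N\le C\delta t$. For $t\le\delta/4$ we also have $h'(0)\ge\delta$ and $h(0)-h'(0)\ge t$, where $h'$ is the function defined above. After substituting $x=2rX(1)$,
$$
\theta,\theta'\in\Theta(r,\delta),\qquad\Lambda\le C\delta tr^4,\qquad d\ge t.
$$
Let $\delta=\max(\Delta,\sqrt\epsilon/r^2)$. The second term of $\omega$ equals $\epsilon/(r^4\delta)$, which is at most $\delta$. If $\delta\le t_0$, take $t=c\epsilon/(r^4\delta)$. If $\delta>t_0$, this term is at most $C\epsilon/r^5$, and the first family suffices. ∎

### A.4 Proof of Theorem 3

(a) Let $P_n$ be the empirical measure and
$$
U_n=\sup_{\theta,H}\big|(P_n-P)[(S-s_\theta(X))I\{X\in H\}]\big|.
$$
Then $|M_n(\theta)-\mathcal E(\theta,\theta^*)|\le U_n$ for all $\theta$, so $\mathcal E(\hat\theta,\theta^*)\le2U_n$.

For independent logistic variables $\xi_1,\xi_2$ we have $s_\theta(x)=P(\xi_1\ge u(x),\,\xi_2\ge v(x))$. Thus $s_\theta I_H$ is an average of indicators of intersections of at most seven halfspaces. These sets, and the sets $\{S=1,X\in H\}$, form classes of VC dimension at most $Cp$ [2]. The expected uniform deviation over a class of VC dimension $k$ is at most $C\sqrt{k/n}$ [20, Section 8.3]. Hence $EU_n\le C\sqrt{p/n}$.

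The bounds of Theorem 2(a) are increasing and concave in $\epsilon$, so Jensen's inequality completes the proof of (a).

(b) The upper bounds follow from (a), Markov's inequality and the boundedness of $\Theta$.

The Kullback–Leibler divergence between two Bernoulli laws is at most one eighth of the squared difference of their logits. For the pairs of Theorem 2(b) with $\epsilon=n^{-1/2}$, the laws of the sample therefore have divergence at most $1/8$ and total variation distance at most $1/4$. An estimator whose error is below half the distance between the two parameters, with probability at least $3/4$ under each, would force the total variation distance to be at least $1/2$. This proves the lower bounds. Their constants depend only on $E\,X(1)^{10}$. ∎

### A.5 Proof of Theorem 4

**Upper bounds.** For $p\le2$ they follow from Theorem 3. They are trivial when $\kappa$ exceeds a fixed constant. So let $p\ge3$ and let $\kappa$ be small. We analyse the SPECTRAL method.

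*Step 1.* Let $\Gamma=I-{\rm Cov}(X\mid S=1)$. The component of $X$ orthogonal to $\beta^*$ and $\gamma^*$ is independent of the pair formed by $S$ and the remaining component. Hence $\Gamma$ has rank at most two.

The negative log-density of $X$ given $S=1$ has Hessian $I+K(x)$, where
$$
K=\sigma'(u^*)\beta^*\beta^{*T}+\sigma'(v^*)\gamma^*\gamma^{*T},\qquad 0\preceq K\preceq B^2I.
$$
The Brascamp–Lieb inequality [3] bounds the covariance matrix of a density $e^{-\phi}$ with $\nabla^2\phi\succ0$ by $E(\nabla^2\phi)^{-1}$. Therefore
$$
\Gamma\succeq E[I-(I+K)^{-1}\mid S=1]\succeq\frac{E[K\mid S=1]}{1+B^2}\succeq c(\beta^*\beta^{*T}+\gamma^*\gamma^{*T}).
$$

The vector $SX$ is sub-Gaussian. So the sample means of $S$, $SX$ and $SXX^T$ have expected error $O(\sqrt{p/n})$, in absolute value, Euclidean norm and operator norm respectively [20, Chapter 4]. Since $P(S=1)\ge c$, we have $\|\hat\Gamma-\Gamma\|_{\rm op}\le C\kappa^2$ with probability at least $7/8$.

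For a unit vector $a$ orthogonal to the columns of $W$, Weyl's inequality gives $a^T\Gamma a\le2\|\hat\Gamma-\Gamma\|_{\rm op}$. Thus, if $C_0$ is large, the components of $\beta^*$ and $\gamma^*$ orthogonal to $W$ have norm at most $\tau$. We condition on a first half of the sample for which this holds.

*Step 2.* Now $Z=W^TX$ is standard normal and $E(S\mid Z)=m_{\vartheta^*}(Z)$ for some $\vartheta^*\in\mathcal V$ with
$$
\theta_1:=(\vartheta^*)^\circ=(\beta_0^*,W^T\beta^*,\gamma_0^*,W^T\gamma^*).
$$
Apply the VC bound to the indicators in $\mathcal G$, and Chebyshev's inequality to its finitely many polynomials. By the definition of $\hat\vartheta$, with probability at least $7/8$,
$$
\sup_{g\in\mathcal G}\big|E[(m_{\hat\vartheta}-m_{\vartheta^*})(Z)g(Z)]\big|\le Cn^{-1/2}.\tag{10}
$$

Put $\theta_2=\hat\vartheta^\circ$, $\rho=\max(r(\theta_1),r(\theta_2))$ and $f=s_{\theta_1}-s_{\theta_2}$. If $\rho=0$, then $r(\theta^*)\le\tau$ and the slope error is at most $2\tau$. So assume $\rho>0$.

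Expand $\partial_z^\alpha s_\vartheta(z,\xi)$ to second order in $\xi$. The linear term has mean zero, the derivatives of $\sigma$ are bounded, and each derivative in $z$ contributes a factor of order at most $\rho$. For $\vartheta\in\{\vartheta^*,\hat\vartheta\}$ this gives
$$
|\partial^\alpha(m_\vartheta-s_{\vartheta^\circ})|\le C\tau^2\rho^{|\alpha|},\qquad|\alpha|\le5.
$$
Combining this with (10) and the identity $E[\phi(Z)He_\alpha(Z)]=E\,\partial^\alpha\phi(Z)$, we obtain
$$
\mathcal E(\theta_1,\theta_2)\le C(n^{-1/2}+\tau^2),\qquad|E\,\partial^\alpha f(Z)|\le C(n^{-1/2}+\tau^2\rho^{|\alpha|}).\tag{11}
$$

We claim that
$$
d_\rho(\theta_1,\theta_2)\le C(\tau+n^{-1/4}\rho^{-2}+n^{-1/2}\rho^{-5}).\tag{12}
$$
Let $\bar f(z)=f(z/\rho)$, and let $N$ refer to the pair with slopes divided by $\rho$. We have $E(\partial^\alpha\bar f)(\rho Z)=\rho^{-|\alpha|}E\,\partial^\alpha f(Z)$. By (5) and the mean value theorem, this differs from $\partial^\alpha\bar f(0)$ by at most $C\rho N$ when $|\alpha|\le5$. Hence
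$$
J_k(\bar f)\le C(n^{-1/2}\rho^{-k}+\tau^2+\rho N),\qquad k=4,5.
$$
If $\rho$ is below a small constant $\rho_0$, the term $\rho N$ can be absorbed in either alternative of Lemma 3. We then get
$$
d_\rho\le C(n^{-1/2}\rho^{-5}+\tau^2)\qquad\text{or}\qquad d_\rho^2\le C(n^{-1/2}\rho^{-4}+\tau^2),
$$
and each implies (12). If $\rho\ge\rho_0$, then (12) follows from (6) and the first bound in (11).

If $r(\theta^*)\ge r\ge2\tau$, then $\rho\ge r/2$ and $d(\hat\theta,\theta^*)\le2\tau+Bd_\rho(\theta_1,\theta_2)$. This gives the required bound with $C_1=2C_0$. For arbitrary $\theta^*\in\Theta$, the argument in (7) gives
$$
d_{\rm sl}(\hat\theta,\theta^*)\le2\tau+\min(4\rho,\rho d_\rho)\le C(\kappa+n^{-1/10}).
$$

**Lower bounds.** The terms which do not involve $\kappa$ were obtained in A.4, with constants free of $p$. They dominate $\kappa$ when $p$ is bounded.

For large $p$, take $e^{cp}$ unit vectors $a_i$ with $|a_i^Ta_j|\le1/2$ for $i\ne j$. Let $\theta_i$ have $w=x(1)$ and $h=t\,a_i^Tx$, where $t=c'\kappa$. These parameters lie in $\Theta(1,0)$, and
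$$
d(\theta_i,\theta_j)\ge d_{\rm sl}(\theta_i,\theta_j)\ge2t.
$$
By (8), the divergence of each sample law from the one with $h=0$ is at most $nt^4=c'^4p$. For small $c'$, Fano's inequality [18, Chapter 2] gives the lower bound $c\kappa$ for both losses.

It remains to treat $r\le c_1\kappa$. The classes decrease with $r$, so let $r=c_1\kappa\le c_1$. Consider
$$
g(z)=\sigma(\beta_0+rz)\,\sigma(\gamma_0-\lambda rz),\qquad\beta_0\in\{0,\log3\}.
$$
For $Z\sim\mathcal N(0,1)$ we impose the equations $Eg(Z)=1/4$ and $r^{-1}Eg'(Z)=0$. They extend smoothly to $r=0$, where they read
$$
\sigma(\beta_0)\sigma(\gamma_0)=\tfrac14,\qquad\sigma'(\beta_0)\sigma(\gamma_0)=\lambda\,\sigma(\beta_0)\sigma'(\gamma_0).
$$
The solutions are $(\beta_0,\gamma_0,\lambda)=(0,0,1)$ and $(\log3,-\log2,3/8)$. The Jacobian in $(\gamma_0,\lambda)$ is triangular and non-singular, so both solutions persist when $c_1$ is small.

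This gives two families of models $g(a^Tx)$, $|a|=1$, in $\Theta(r,0)$. Because of their intercepts, the $d$-distance between the families is at least 1.

For either family, the orthonormal Hermite coefficients $g_k$ of $g-1/4$ vanish for $k\le1$, and $\sum_kg_k^2\le Eg''(Z)^2\le Cr^4$. Mix the sample laws over $a$ uniform on the sphere, and compare the mixture with the model $s\equiv1/4$. For independent uniform $a,a'$,
$$
1+\chi^2=E\Big(1+\tfrac{16}3\sum_{k\ge2}g_k^2(a^Ta')^k\Big)^n\le E\exp\{Cnr^4(a^Ta')^2\}\le(1-2Cc_1^4)^{-1/2}.
$$
The last step holds because the even moments of $a^Ta'$ are at most those of $\mathcal N(0,1/p)$.

For small $c_1$, both mixtures are within total variation distance $1/8$ of the same law, and hence within $1/4$ of each other. The testing argument of A.4 gives $\mathcal R_n(\Theta(r,0),d)\ge1/2$. The matching upper bound holds because $\Theta$ is bounded. ∎
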